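# A short proof of the oracle inequalities for regression with non compactly supported bases

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main theorem of Comte and Genon-Catalot (2020), which bounds the empirical and integrated risks of a least squares estimator whose dimension is selected in a random collection. The noise is handled by a third moment computation, and the design by a single one-sided matrix inequality. The only result used without proof is the Golden–Thompson trace inequality. The argument gives explicit constants, allows a larger collection of models, and needs neither a bounded design density nor a fourth moment of the regression function.

**Keywords** Gram matrix · Least squares · Model selection · Non compact support · Oracle inequality

## 1 Introduction

Let $n\ge2$ and suppose that we observe pairs $(X_i,Y_i)$ such that

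$$Y_i=b(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i)=0,\quad \mathbb E(\varepsilon_i^2)=\sigma^2,\qquad i=1,\dots,n. \tag{1}$$

Here the $X_i$ are i.i.d. real variables with density $f$, and the $\varepsilon_i$ are i.i.d. and independent of the design $(X_i)_{1\le i\le n}$. The target is $b_A=b\mathbf 1_A$, for a given and possibly unbounded Borel set $A\subset\mathbb R$.

Penalized least squares under moment conditions on the noise was studied by Baraud (2000, 2002). When $A$ is unbounded, $f$ is in general not bounded away from zero on $A$, and the Gram matrices of the basis may be nearly singular. Comte and Genon-Catalot (2020), hereafter CGC, therefore select the dimension among those for which the empirical Gram matrix has a moderate inverse. Their main result (their Theorem 2) is a pair of oracle inequalities for this procedure.

Their proof encloses the random collection of models between two deterministic ones, and compares the empirical and integrated norms on the larger of the two. This takes a matrix Chernoff bound (through Cohen *et al.*, 2013), a matrix Bernstein bound (Tropp, 2012) and a perturbation theorem for inverses. The noise is then truncated and controlled by Talagrand's inequality. The same three collections appear in related problems, see e.g. Comte and Marie (2021).

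The closest later work known to us is the multivariate study of Dussap (2023). There the noise is treated by conditioning on the design and quoting the fixed design theorem of Baraud (2000), which itself rests on a moment inequality for suprema of empirical processes. The random collection is again treated by matrix Chernoff and Bernstein bounds.

Our purpose is to show that much less is needed. We also condition on the design, and we make two simplifications.

- For nested models, the noise only has to be examined in dimensions $1,2,4,\dots$ There, the third absolute moment of a quadratic form gives a convergent series. No truncation, empirical process inequality or fixed design theorem is involved.
- One lower bound on the empirical Gram matrix, with an additive error, holds however badly the true Gram matrix is conditioned. It shows both that the oracle model passes the cutoff and that the norms can be compared on every model that passes it. The enlarged collection, the upper deviation bounds and the perturbation of inverses all disappear.

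The tools behind these two steps are classical, and we credit them where they are stated.

Section 2 sets the notation and states the two probabilistic bounds. Section 3 deals with the cutoff. Section 4 gives the oracle inequalities and recovers the theorem of CGC. Section 5 contains some comments, and the remaining proofs are in Section 6.

## 2 Projection estimator and preliminary bounds

We write $|\cdot|$ for the Euclidean norm, $M'$ for the transpose of a matrix $M$ and $\|M\|_{\rm op}$ for its operator norm, with $\|M^{-1}\|_{\rm op}=+\infty$ if $M$ is singular. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. For a random variable $\xi$, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. For a function $t$,

$$\|t\|_n^2=\frac1n\sum_{i=1}^nt^2(X_i),\qquad \|t\|_f^2=\int_At^2(x)f(x)dx,\qquad \langle\boldsymbol\varepsilon,t\rangle_n=\frac1n\sum_{i=1}^n\varepsilon_it(X_i).$$

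We set $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$ and $\mathbf Y=(Y_1,\dots,Y_n)'$.

### 2.1 The estimator on a given space

For $m\ge1$, let $S_m$ be spanned by an orthonormal system $\varphi_0,\dots,\varphi_{m-1}$ of $\mathbb L^2(A,dx)$. These functions vanish outside $A$ and may depend on $m$. Put $\boldsymbol\varphi_m=(\varphi_0,\dots,\varphi_{m-1})'$. Throughout the paper we assume that

$$S_m\subset S_{m+1}\quad\text{and}\quad L(m):=\sup_{x\in A}|\boldsymbol\varphi_m(x)|^2<+\infty\qquad\text{for all }m\ge1. \tag{2}$$

The empirical and true Gram matrices are

$$\widehat\Psi_m=\frac1n\sum_{i=1}^n\boldsymbol\varphi_m(X_i)\boldsymbol\varphi_m(X_i)',\qquad \Psi_m=\mathbb E(\widehat\Psi_m).$$

If $t=\mathbf a'\boldsymbol\varphi_m$, then $\|t\|_n^2=\mathbf a'\widehat\Psi_m\mathbf a$ and $\|t\|_f^2=\mathbf a'\Psi_m\mathbf a$. Both matrices are positive semidefinite with trace at most $L(m)$.

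When $\widehat\Psi_m$ is invertible, $\hat b_m$ denotes the unique minimizer over $S_m$ of

$$\gamma_n(t)=\frac1n\sum_{i=1}^n\big[t^2(X_i)-2Y_it(X_i)\big]=\|t-b_A\|_n^2-\|b_A\|_n^2-2\langle\boldsymbol\varepsilon,t\rangle_n. \tag{3}$$

For every $m$, let $P_m$ be the orthogonal projection of $\mathbb R^n$ onto $\{(t(X_1),\dots,t(X_n))':t\in S_m\}$. It depends only on the design, its rank is at most $m$, and its range grows with $m$. The values of $\hat b_m$ at the design points form the vector $P_m\mathbf Y$, so that $\gamma_n(\hat b_m)=-\|\hat b_m\|_n^2$.

### 2.2 Two useful inequalities

The first inequality controls the noise on all the models at once, whatever the design.

**Proposition 1** *Assume that $\mathbb E(\varepsilon_1^6)<+\infty$ and let $Z=\sup_{m\ge1}\big(|P_m\boldsymbol\varepsilon|^2-4\sigma^2m\big)_+$. Then*

$$\mathbb E(Z)\le 875\,\mathbb E(\varepsilon_1^6)/\sigma^4,$$

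*where the ratio is read as $0$ if $\sigma=0$.*

The moment bound behind it is a case of the inequality of Whittle (1960), whose use in model selection is classical (see Li, 1987). We prove the case we need.

The second inequality concerns the design only.

**Proposition 2** *For all $m\ge1$, $x>0$ and $i\in\{1,\dots,n\}$, the inequality*

$$\frac34\Psi_m\preceq\widehat\Psi_m+\frac{4L(m)x}{n}\,\mathrm{Id}_m \tag{4}$$

*fails with conditional probability at most $e^{1/4}me^{-x}$ given $X_i$.*

The proof follows the trace exponential method of Ahlswede and Winter (2002). Adding a multiple of the identity is a familiar device in ridge regression (see Hsu *et al.*, 2014). That least squares mainly requires the lower tail of $\widehat\Psi_m$ was stressed by Oliveira (2016). What matters here is that (4) assumes nothing about $\Psi_m^{-1}$. We can therefore apply it to a model without knowing in advance whether that model passes the cutoff.

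## 3 The cutoff

Fix deterministic thresholds $\rho=(\rho_m)_{m\ge1}$ such that

$$32\,L(m)\frac{\log(n)}n\le\rho_m\le+\infty. \tag{5}$$

With $\lambda_{\min}$ denoting the smallest eigenvalue, define

$$\widehat{\mathcal M}(\rho)=\{m\ge1:\lambda_{\min}(\widehat\Psi_m)\ge\rho_m\},\qquad \mathcal M(\rho)=\{m\ge1:\lambda_{\min}(\Psi_m)\ge2\rho_m\}.$$

If $m$ belongs to either set, taking the trace gives $m\rho_m\le L(m)$. Hence both sets are contained in $\{1,\dots,n\}$.

**Proposition 3** *There is an event $\Omega$, depending only on the design, such that $\mathbb P(\Omega^c\mid X_i)\le n^{-2}$ for every $i$, and on which:*

(i) $\mathcal M(\rho)\subset\widehat{\mathcal M}(\rho)$;

(ii) $\|t\|_f^2\le2\|t\|_n^2$ *for all $m\in\widehat{\mathcal M}(\rho)$ and all $t\in S_m$.*

**Proof.** Let $\Omega$ be the event that (4) holds with $x=4\log(n)$ for all $m\le n$. By Proposition 2, and since $n\ge2$,

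$$\mathbb P(\Omega^c\mid X_i)\le e^{1/4}\,\frac{n(n+1)}2\,n^{-4}\le n^{-2}.$$

On $\Omega$, condition (5) gives $\frac34\Psi_m\preceq\widehat\Psi_m+\frac12\rho_m\mathrm{Id}_m$ for every $m$ in either collection. If $m\in\mathcal M(\rho)$, it follows that $\widehat\Psi_m\succeq(\frac32-\frac12)\rho_m\mathrm{Id}_m$, which is (i). If $m\in\widehat{\mathcal M}(\rho)$, it follows that $\frac34\Psi_m\preceq\frac32\widehat\Psi_m$, which is (ii). □

## 4 Adaptive procedure

The dimension is selected by

$$\hat m\in\arg\min_{m\in\widehat{\mathcal M}(\rho)}\Big\{-\|\hat b_m\|_n^2+\kappa\sigma^2\frac mn\Big\}, \tag{6}$$

with any measurable rule for ties. We set $\hat b_{\hat m}=0$ if the collection is empty. For a set $\mathcal M$ of dimensions, let

$$\mathcal R(\mathcal M)=\inf_{m\in\mathcal M}\Big(\inf_{t\in S_m}\|b_A-t\|_f^2+\kappa\sigma^2\frac mn\Big),\qquad \mathcal R(\emptyset)=+\infty.$$

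**Theorem 1** *In model (1), assume (2), (5), $\mathbb E(\varepsilon_1^6)<+\infty$ and $\|b_A\|_f<+\infty$. Set $K=875\,\mathbb E(\varepsilon_1^6)/\sigma^4+\sigma^2+\|b_A\|_f^2$. Then, for every $\kappa\ge16$,*

$$\mathbb E\big[\|\hat b_{\hat m}-b_A\|_n^2\big]\le4\,\mathcal R(\mathcal M(\rho))+\frac{8K}n \tag{7}$$

*and*

$$\mathbb E\big[\|\hat b_{\hat m}-b_A\|_f^2\big]\le34\,\mathcal R(\mathcal M(\rho))+\frac{64K}n. \tag{8}$$

The procedure of CGC corresponds to one choice of $\rho$. Their assumptions are the following.

**(A1)** The spaces $S_m$ are nested, and there is a constant $c_\varphi^2$ with $L(m)\le c_\varphi^2m$ for all $m$.

**(A2)** The density $f$ is bounded.

With $\mathfrak d=\big[192\,c_\varphi^2\big((\|f\|_\infty\vee1)+1/3\big)\big]^{-1}$, their collections are

$$\widehat{\mathcal M}_n=\Big\{m:m\big(\|\widehat\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le\frac{\mathfrak d\,n}{\log(n)}\Big\},\qquad \mathcal M_n=\Big\{m:m\big(\|\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le\frac{\mathfrak d\,n}{4\log(n)}\Big\}.$$

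**Corollary 1 (Theorem 2 of CGC)** *Assume* **(A1)**, **(A2)**, *$\mathbb E(\varepsilon_1^6)<+\infty$ and $\mathbb E[b^4(X_1)]<+\infty$. Let $\kappa\ge16$, and let $\hat m$ minimize the criterion in (6) over $\widehat{\mathcal M}_n$. Then*

$$\mathbb E\big[\|\hat b_{\hat m}-b_A\|_n^2\big]\le4\,\mathcal R(\mathcal M_n)+\frac{8K}n,\qquad \mathbb E\big[\|\hat b_{\hat m}-b_A\|_f^2\big]\le34\,\mathcal R(\mathcal M_n)+\frac{64K}n,$$

*and $K\le876\,\mathbb E(\varepsilon_1^6)/\sigma^4+\mathbb E^{1/2}[b^4(X_1)]$.*

**Proof.** Let $r_m=\sqrt{m\log(n)/(\mathfrak dn)}$. Take $\rho_m=r_m$ if $r_m\le1$, and $\rho_m=+\infty$ otherwise. Then $\rho_m\ge r_m^2\ge192\,L(m)\log(n)/n$, so (5) holds.

The condition $m\in\widehat{\mathcal M}_n$ reads $r_m\le\lambda_{\min}(\widehat\Psi_m)\wedge1$, and the condition $m\in\mathcal M_n$ reads $2r_m\le\lambda_{\min}(\Psi_m)\wedge1$. Thus $\widehat{\mathcal M}_n=\widehat{\mathcal M}(\rho)$ and $\mathcal M_n\subset\mathcal M(\rho)$, and Theorem 1 applies. The bound on $K$ follows from Jensen's inequality. □

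**Remark 1** The constant $K$ involves $\sigma$. So does the remainder obtained by CGC (see their Lemma 6), although their Theorem 2 does not list $\sigma$ among its parameters. This dependence cannot be removed.

To see this, take $b=0$, a uniform design on $A=[0,1]$ and the trigonometric basis. Fix $\kappa$, let $p=1/(2\kappa n)$, and let $\varepsilon_1$ equal $\pm p^{-1/6}$ with probability $p/2$ each and $0$ otherwise. Then $\mathbb E(\varepsilon_1^6)=1$, $\sigma^2=p^{2/3}$ and $n\mathcal R(\mathcal M_n)\to0$. Let $M=\max\mathcal M_n$, which has order $n/\log(n)$. On $\Omega$, the definition of $\hat m$ gives

$$n\|\hat b_{\hat m}\|_n^2\ge|P_M\boldsymbol\varepsilon|^2-\kappa\sigma^2M\mathbf 1_{\boldsymbol\varepsilon\ne0}.$$

Given the design, the right-hand side has mean at least $\sigma^2M(1-\kappa np)=\sigma^2M/2$, which tends to infinity. So $n$ times the empirical risk is unbounded. The same holds for the integrated risk, since in this example $\|t\|_n^2\le2\|t\|_f^2$ on all the spaces indexed by $\widehat{\mathcal M}_n$ with probability tending to one (Cohen *et al.*, 2013, Theorem 1).

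## 5 Concluding remarks

The square on $\|\widehat\Psi_m^{-1}\|_{\rm op}$ and Assumption **(A2)** play no part in our argument. With equality in (5), Theorem 1 applies to the collection

$$\Big\{m:L(m)\|\widehat\Psi_m^{-1}\|_{\rm op}\le\frac n{32\log(n)}\Big\},$$

which contains $\widehat{\mathcal M}_n$ and involves no unknown quantity. This is a stability condition of the kind that CGC impose for a single model.

The larger collection can matter for rates. Suppose that $L(m)\lesssim m$, that $\|\Psi_m^{-1}\|_{\rm op}\asymp m^k$ and that the squared bias is $O(m^{-s})$. For large $n$, the dimension $\lfloor n^{1/(s+1)}\rfloor$ belongs to $\mathcal M(\rho)$ as soon as $s>k$, and (8) then gives the rate $n^{-s/(s+1)}$. The same dimension belongs to $\mathcal M_n$ only if $s>2k$.

Finally, Proposition 1 uses only that the ranges of the $P_m$ increase and have dimension at most $m$. Nested families in which some dimensions are missing, such as dyadic histograms, are therefore covered. For a missing $m$, omit it from the collections and from the definition of $\Omega$, and set $P_m=P_{m-1}$, with $P_0=0$.

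## 6 Proofs

### 6.1 Proof of Proposition 1

We use an elementary case of a known martingale inequality (see Rio, 2009, for a sharper constant).

**Lemma 1** *If $D_1,\dots,D_N$ are martingale differences in $\mathbb L^3$, then $\|\sum_iD_i\|_3\le2\big(\sum_i\|D_i\|_3^2\big)^{1/2}$.*

**Proof of Lemma 1.** Let $M_i=D_1+\dots+D_i$, $M_0=0$, $u=\|M_N\|_3$ and $s=(\sum_i\|D_i\|_3^2)^{1/2}$. The second derivative of $x\mapsto|x|^3$ is $6$-Lipschitz, so

$$|x+y|^3\le|x|^3+3x|x|y+3|x|y^2+|y|^3.$$

Take $x=M_{i-1}$ and $y=D_i$. The term $3x|x|y$ has mean zero, and $\|M_{i-1}\|_3\le u$ by Jensen's inequality. Hölder's inequality then gives

$$\mathbb E|M_i|^3-\mathbb E|M_{i-1}|^3\le3u\|D_i\|_3^2+\|D_i\|_3^3.$$

Summing over $i$ yields $u^3\le3us^2+s^3$, which forces $u\le2s$. □

If $\sigma=0$, then $Z=0$, so assume $\sigma>0$. We work conditionally on the design, which leaves the law of $\boldsymbol\varepsilon$ unchanged. Put $\tau=\|\varepsilon_1\|_6$. Fix $d\ge1$ and write $P_d=(p_{ij})$, so that $\sum_jp_{ij}^2=p_{ii}\le1$ and $\mathrm{Tr}(P_d)\le d$. We have

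$$\xi_d:=|P_d\boldsymbol\varepsilon|^2-\sigma^2\mathrm{Tr}(P_d)=\sum_{i=1}^nD_i,\qquad D_i=p_{ii}(\varepsilon_i^2-\sigma^2)+2\varepsilon_i\sum_{j<i}p_{ij}\varepsilon_j,$$

and the $D_i$ are martingale differences. Lemma 1 gives $\|\sum_{j<i}p_{ij}\varepsilon_j\|_3\le2\tau\sqrt{p_{ii}}$. As this sum is independent of $\varepsilon_i$,

$$\|D_i\|_3\le2\tau^2p_{ii}+4\tau^2\sqrt{p_{ii}}\le6\tau^2\sqrt{p_{ii}}.$$

A second application of Lemma 1 gives $\|\xi_d\|_3\le12\tau^2\sqrt d$.

Given $m$, let $d$ be the power of two with $m\le d<2m$. Since the models are nested,

$$|P_m\boldsymbol\varepsilon|^2-4\sigma^2m\le|P_d\boldsymbol\varepsilon|^2-2\sigma^2d\le\xi_d-\sigma^2d.$$

Using $(x-a)_+\le4|x|^3/(27a^2)$ for $a>0$, and summing over $d=1,2,4,\dots$, we get

$$\mathbb E(Z)\le\sum_d\mathbb E(\xi_d-\sigma^2d)_+\le\sum_d\frac{4\,(12\tau^2\sqrt d)^3}{27\,\sigma^4d^2}=\frac{256\,\tau^6}{\sigma^4}\sum_{\ell\ge0}2^{-\ell/2}\le\frac{875\,\tau^6}{\sigma^4}.$$

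This bound does not depend on the design, so it also holds unconditionally. □

### 6.2 Proof of Proposition 2

The Golden–Thompson inequality (Golden, 1965; Thompson, 1965) states that $\mathrm{Tr}(e^{H+W})\le\mathrm{Tr}(e^He^W)$ for real symmetric matrices $H$ and $W$ of the same size.

Write $L=L(m)$, $v_j=\boldsymbol\varphi_m(X_j)$ and

$$W_j=\frac1{4L}\Big(\frac34\Psi_m-v_jv_j'\Big),\qquad j=1,\dots,n.$$

Both $\Psi_m$ and $v_jv_j'$ lie between $0$ and $L\,\mathrm{Id}_m$, so $\|W_j\|_{\rm op}\le1/4$. Moreover,

$$\mathbb E(W_j)=-\frac{\Psi_m}{16L},\qquad \mathbb E(W_j^2)=\frac1{16L^2}\Big(\mathbb E\big[|v_j|^2v_jv_j'\big]-\frac{15}{16}\Psi_m^2\Big)\preceq\frac{\Psi_m}{16L}.$$

Since $e^y\le1+y+y^2$ on $[-1,1]$, we obtain $\mathbb E(e^{W_j})\preceq\mathrm{Id}_m$. Hence, for every fixed symmetric $H$,

$$\mathbb E\,\mathrm{Tr}(e^{H+W_j})\le\mathrm{Tr}\big(e^H\,\mathbb E(e^{W_j})\big)\le\mathrm{Tr}(e^H).$$

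Integrating out the independent variables $X_j$, $j\ne i$, one at a time gives

$$\mathbb E\big[\mathrm{Tr}(e^{W_1+\dots+W_n})\mid X_i\big]\le\mathrm{Tr}(e^{W_i})\le e^{1/4}m.$$

If (4) fails, then $\sum_jW_j=\frac n{4L}(\frac34\Psi_m-\widehat\Psi_m)$ has an eigenvalue larger than $x$, so the trace of its exponential exceeds $e^x$. Markov's inequality completes the proof. □

### 6.3 Proof of Theorem 1

We may assume that $\mathcal M(\rho)$ is not empty. Fix $m\in\mathcal M(\rho)$ and $t\in S_m$, write $\hat b=\hat b_{\hat m}$, and let $\Omega$ be the event of Proposition 3.

**On $\Omega$.** We start with the usual comparison of contrasts. By Proposition 3 (i), $m\in\widehat{\mathcal M}(\rho)$, so (6) gives $\gamma_n(\hat b)+\kappa\sigma^2\hat m/n\le\gamma_n(t)+\kappa\sigma^2m/n$. By (3), this is

$$\|\hat b-b_A\|_n^2\le\|t-b_A\|_n^2+2\langle\boldsymbol\varepsilon,\hat b-t\rangle_n+\kappa\sigma^2\frac{m-\hat m}n.$$

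The function $\hat b-t$ belongs to $S_k$, where $k=m\vee\hat m$. Therefore

$$\begin{aligned}2\langle\boldsymbol\varepsilon,\hat b-t\rangle_n&\le\frac2{\sqrt n}|P_k\boldsymbol\varepsilon|\,\|\hat b-t\|_n\le\frac4n|P_k\boldsymbol\varepsilon|^2+\frac14\|\hat b-t\|_n^2\\&\le\frac{16\sigma^2(m+\hat m)+4Z}n+\frac12\|\hat b-b_A\|_n^2+\frac12\|t-b_A\|_n^2.\end{aligned}$$

As $\kappa\ge16$, the terms in $\hat m$ can be dropped, and we obtain

$$\|\hat b-b_A\|_n^2\le3\|t-b_A\|_n^2+4\kappa\sigma^2\frac mn+\frac{8Z}n. \tag{9}$$

Next, $k\in\widehat{\mathcal M}(\rho)$, so Proposition 3 (ii) gives

$$\|\hat b-t\|_f^2\le2\|\hat b-t\|_n^2\le4\|\hat b-b_A\|_n^2+4\|t-b_A\|_n^2.$$

Combining this with $\|\hat b-b_A\|_f^2\le2\|\hat b-t\|_f^2+2\|t-b_A\|_f^2$ and (9) yields

$$\|\hat b-b_A\|_f^2\le32\|t-b_A\|_n^2+2\|t-b_A\|_f^2+32\kappa\sigma^2\frac mn+\frac{64Z}n. \tag{10}$$

**On $\Omega^c$.** Let $U=n^{-1}\sum_i(b_A(X_i)+\varepsilon_i)^2$. We claim that

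$$\|\hat b\|_n^2\le U\qquad\text{and}\qquad\|\hat b\|_f^2\le nU. \tag{11}$$

This is clear if $\widehat{\mathcal M}(\rho)$ is empty. Otherwise, replacing $Y_i$ by $b_A(X_i)+\varepsilon_i$ does not change the projection $P_{\hat m}\mathbf Y$, because the elements of $S_{\hat m}$ vanish outside $A$. This gives the first bound. The second follows from the first, since by (5)

$$\Psi_{\hat m}\preceq L(\hat m)\,\mathrm{Id}_{\hat m}\preceq n\rho_{\hat m}\mathrm{Id}_{\hat m}\preceq n\widehat\Psi_{\hat m}.$$

Let $V=\|b_A\|_f^2+\sigma^2$. Conditioning the $i$th summand on $X_i$, Proposition 3 gives $\mathbb E[\|b_A\|_n^2\mathbf 1_{\Omega^c}]\le\|b_A\|_f^2/n^2$. The noise is centered and independent of the design, so

$$\mathbb E[U\mathbf 1_{\Omega^c}]=\mathbb E\big[(\|b_A\|_n^2+\sigma^2)\mathbf 1_{\Omega^c}\big]\le V/n^2.$$

Hence, by (11), when $\|\cdot\|$ is either $\|\cdot\|_n$ or $\|\cdot\|_f$,

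$$\mathbb E\big[\|\hat b-b_A\|^2\mathbf 1_{\Omega^c}\big]\le2n\,\mathbb E[U\mathbf 1_{\Omega^c}]+2\,\mathbb E\big[\|b_A\|^2\mathbf 1_{\Omega^c}\big]\le\frac{4V}n. \tag{12}$$

**Conclusion.** The right-hand sides of (9) and (10) are nonnegative, so their expectations bound the contributions of $\Omega$ to the two risks. We use $\mathbb E\|t-b_A\|_n^2=\|t-b_A\|_f^2$ and Proposition 1, add (12), and take the infimum over $t\in S_m$ and $m\in\mathcal M(\rho)$. This gives (7) and (8). □
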